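# On the Repeated Integration of Shapley–Scarf Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Manocha and Ortega showed that one merger of Shapley–Scarf markets can harm almost every agent. We determine how much of this worst case survives when markets with strict preferences merge one after another, and top trading cycles is rerun from the original endowments each time. With $n$ agents in $k\ge3$ communities of equal size, the largest possible number of agents harmed by every merger they take part in is $n-\Theta(\sqrt{nk})$. When between $2$ and $m-1$ agents join a community of size $m$ one at a time, the average number of incumbents that an arrival does not harm can be $O(\sqrt m\log^2m)$, and is never below $\frac23\sqrt m$.

## 1. Introduction

Exchange schemes often grow by accession. A house-swapping programme or a kidney exchange starts with one pool, admits a second, and later a third. Its members therefore live through a sequence of mergers.

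Kumar, Manocha and Ortega (2022), henceforth KMO, found the worst case for a single merger of Shapley–Scarf markets: all agents but one per community can be harmed. In their example the losers end up with their own houses, so no later merger can harm them again. This leaves open whether mass harm is a one-off cost of integration or can recur at every enlargement. We show that it can recur, and we determine how many agents must escape it.

Our first result (Proposition 1) concerns *persistent losers*, the agents who are made strictly worse off by every merger they take part in. Suppose that $k\ge3$ communities of equal size, with $n$ agents in all, join in sequence. Then $n-5\sqrt{nk}$ agents can be persistent losers, but never more than $n-\sqrt{nk}/17$. For instance, if a hundred communities of 10,000 agents unite one by one, 95% of the population can lose every time. With large communities, a variant of the example also attains, asymptotically, KMO's bound on the average loss in rank (Corollary 1).

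Our second result (Proposition 2) shows that a well-chosen order of accession is no remedy. For any number of communities of size $m$, there is one preference profile at which the accession of any community to any union of the others harms all but a fraction $5/\sqrt m$ of each side. With three or more communities, this fraction is optimal up to a constant factor.

In these examples each new community brings many agents who jump a queue. Our third result (Proposition 3) shows that single newcomers can be almost as harmful as any entrant could be. If between $2$ and $m-1$ agents join a community of size $m$ one at a time, then on average an arrival can harm all but $O(\sqrt m\log^2m)$ incumbents. This is optimal apart from the logarithmic factor.

**Structure of the paper.** After reviewing earlier work in Section 2, we set up the model in Section 3 and give an example in Section 4. Section 5 treats communities of equal size and Section 6 treats single arrivals. Section 7 lists open questions.

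## 2. Related Literature

The closest work is KMO. Their Proposition 1 shows that merging $k$ markets at once can harm $n-k$ agents and no more. Their Proposition 2 shows that the average agent can fall by about half the length of her preference list. Our impossibility results start from the idea behind their Lemma 5, that every trading cycle contains an agent whom a merger does not harm. We know of no earlier bounds on how many agents can lose repeatedly in a sequence of such mergers.

Ortega (2018, 2019) bounds the number of losers and the size of losses in marriage markets, where a merger harms at most half of the agents. Sprumont (1990) and Chambers and Hayashi (2020) ask, for cooperative games and exchange economies respectively, whether enlargement can be made to harm nobody. We study the opposite extreme.

Gonczarowski and Thomas (2024) show that one agent's report can affect the outcome of priority-based top trading cycles in a highly complex way. They measure this effect in bits, whereas we count the agents it harms. Zheng and Garg (2019) encode computations in housing markets to show that finding the core is hard for comparator circuits. We also encode a computation, in Lemma 6.

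The expression $\sqrt{nk}$ has a geometric counterpart. By the theorem of Szemerédi and Trotter (1983), covering $v$ points of the plane by $e$ parallel lines in each of $p$ directions, where $2\le p\le v$, requires $e=\Omega(\sqrt{pv})$. Our first construction is modelled on the grids that show this theorem to be sharp (Elekes, 2002), with trading cycles as lines. General markets have no planar geometry, so we prove the bound we need directly. Like Székely (1997), we count pairs of consecutive points on lines.

## 3. Model

**Preliminary definitions.** There is a set $N$ of $n$ agents. Each owns one house, which we identify with her, and has a strict ranking $\succ_i$ of all houses. For $S\subseteq N$, let $x^S$ be the allocation that *top trading cycles* (TTC) produces in the market $S$. In TTC, every remaining agent points to her favourite remaining house, the members of some cycle receive the houses they point to and leave, and the step is repeated. Whichever cycles are chosen, the outcome is the unique strict core allocation (Shapley and Scarf, 1974; Roth and Postlewaite, 1977).

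Fix a run of TTC in $S$ that removes one cycle at a time, and let $\ell^S(i)$ be the step at which $i$ leaves. For $i,j\in S$,
$$j\succ_i x^S(i)\quad\Longrightarrow\quad \ell^S(j)<\ell^S(i).\tag{1}$$

As in KMO, an *extended housing market* (EHM) is a market with a partition of $N$ into communities $C_1,\dots,C_k$. An agent's gain from integration is the number of places by which her house in $x^N$ outranks the house she obtains in her community alone. The *average percentile gain* $\overline\Gamma$ is the sum of these gains, which may be negative, divided by $n^2$.

**New definitions.** Let $N_t=C_1\cup\dots\cup C_t$ be the market at *date* $t$, and write $x_t$ and $\ell_t$ for $x^{N_t}$ and $\ell^{N_t}$. For $t<k$, *merger $t$* joins $C_{t+1}$ to the *incumbents* $N_t$.

A merger of two disjoint markets $S$ and $S'$ *harms* $i\in S$ if $x^S(i)\succ_i x^{S\cup S'}(i)$, and otherwise *spares* her. The same terms apply to members of $S'$. We write $w_t$ for the number of incumbents spared by merger $t$. A *persistent loser* is an agent harmed by each of the mergers $1,\dots,k-1$ in which she takes part, whether as a newcomer or as an incumbent.

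In our examples we specify only an initial segment of each ranking, called a *list*. Unspecified houses follow in any order. All constants in $O(\cdot)$ are absolute.

## 4. Running Example

Consider three *rungs* of houses, $a_1,\dots,a_{12}$, $b_1,\dots,b_{12}$ and $c_1,\dots,c_{12}$. For $j=1,2,3$, community $C_j$ owns those with subscripts $4j-3,\dots,4j$. It also has two *jumpers*, $p_j$ and $q_j$. Among houses with the same letter, everyone prefers higher subscripts. The letters are ranked as follows.

| Agents | List |
|---|---|
| $a$ and $q$ | $b,\ c,\ p,\ q,\ a$ |
| $b$ and $p$ | $c,\ p,\ q,\ a$ |
| $c$ | $p,\ q,\ a$ |

In $C_1$ alone, TTC removes the cycles
$$(p_1,c_4),\quad(q_1,b_4,c_3),\quad(a_4,b_3,c_2),\quad(a_3,b_2,c_1),\quad(a_2,b_1),\quad(a_1).$$
The jumpers take the best houses on rungs $b$ and $c$, and push the other claimants down by one place. Each new community adds a jumper to both rungs, and so pushes them down once more.

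**Example 1.** Houses obtained by some of the agents.

| Agent | Own community | $N_2$ | $N_3$ |
|---|---|---|---|
| $a_4$ | $b_3$ | $b_2$ | $b_1$ |
| $b_4$ | $c_3$ | $c_2$ | $c_1$ |
| $a_8$ | $b_7$ | $b_6$ | $b_5$ |
| $b_8$ | $c_7$ | $c_6$ | $c_5$ |
| $c_2$ | $a_4$ | $a_6$ | $a_8$ |

The first four agents are persistent losers. Agent $c_2$, who closes a cycle, gains each time. With many long rungs, the agents who escape harm become a negligible share.

## 5. Communities of Equal Size

Almost everyone can be a persistent loser, although the exceptions must outnumber the one per community that suffices for a single merger.

**Proposition 1.** *Let $k\ge3$. Whenever $k$ divides $n$, some EHM with $k$ communities of equal size has at least $n-5\sqrt{nk}$ persistent losers. No EHM with $|C_1|\ge\dots\ge|C_k|$ has more than $n-\sqrt{nk}/17$.*

We first describe the structure behind Example 1 in a form that we can reuse in Section 6. A *block* $Z$ consists of a set of agents, a list of houses in $Z$ for each of them, and an ordered subset $\operatorname{In}(Z)$ of *entries*. Blocks are built by two rules.

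1. A *rung* is an ordered set of agents with empty lists. All of them are entries.
2. Let $A$ and $B$ be disjoint blocks, and let $J$ be an ordered set of further agents with empty lists, the *jumpers*. The *junction* $Z=(J,A,B)$ is obtained by appending $\operatorname{In}(B)$ to the list of every member of $J\cup A$. Its entries are $J$ followed by $\operatorname{In}(A)$.

The lists of a block contain no directed cycle, and no entry appears on any of them. To *close* $Z$ is to append $\operatorname{In}(Z)$ to every list.

Only some agents of a block may be present, and positions in ordered sets always count present agents only. The *width* $\operatorname{wd}(Z)$ is the number of present entries. We call $Z$ *proper* if $\operatorname{wd}(A)\ge\operatorname{wd}(B)$ at every junction used to build it.

To *sweep* an unclosed block, start at its first remaining entry. Move from each agent to the first remaining house on her list, until reaching an agent whose list is exhausted. Remove this path, and repeat while entries remain. The last agent of the $y$-th path is the $y$-th *exit*. The *queue* of a junction $(J,A,B)$ consists of the present jumpers followed by the exits of $A$.

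**Lemma 1.** *Let $Z$ be proper.*

*(a) Its sweep partitions the present agents into $\operatorname{wd}(Z)$ paths, the $y$-th of which starts at the $y$-th entry.*

*(b) Suppose $Z=(J,A,B)$. A path starting in $A$ begins with the corresponding path of $A$, and the $y$-th path contains the $y$-th member of the queue. If $y\le\operatorname{wd}(B)$, it continues from her with the $y$-th path of $B$. Otherwise it ends with her.*

*(c) If $Z$ is closed, TTC can remove these paths in order as cycles, with each exit receiving the first house of her path.*

*Proof.* Part (a) is clear for a rung. For a junction we use induction. Entries appear on no list, so they leave only as starting points, in order. Paths that start in $J$ avoid $A$. Each later path follows the next path of $A$, because the appended houses matter only after a list within $A$ is exhausted. Thus the $y$-th path reaches the $y$-th member of the queue. She points to the first remaining entry of $B$, if there is one, and the next path of $B$ follows. The queue has at least $\operatorname{wd}(A)\ge\operatorname{wd}(B)$ members, so all of $B$ is swept.

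In the closed block, an exit's favourite remaining house is the first remaining entry, which is the start of her own path. This gives (c). ∎

*Proof of Proposition 1.* **The example.** Let $m=n/k$. We may assume $m>25$, as otherwise the claim is empty. Put $R=\lfloor\sqrt m\rfloor$ and $h=\lfloor m/R\rfloor-1$, so that $h\le R+1$.

Each community contributes $h$ agents, called *climbers*, to each of the rungs $Q_1,\dots,Q_R$, and one jumper to each of $J_2,\dots,J_R$. Its remaining members rank their own houses first. It therefore has at most $2R-1$ members who are not climbers. In every rung the members of $C_k$ come first, then those of $C_{k-1}$, and so on. Define
$$Z_1=Q_1,\qquad Z_{q+1}=(J_{q+1},Z_q,Q_{q+1}),$$
and close $Z_R$.

Consider any union of $s$ communities. The block is proper, since $\operatorname{wd}(Z_q)=sh+(q-1)s$. By Lemma 1, the first $sh$ exits of $Z_q$ are the members of $Q_q$, in order. They stand behind $s$ jumpers in the next queue. Hence:

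> $(\ast)$ The climber in position $y$ on rung $q<R$ receives the house in position $y+s$ on rung $q+1$. If there is no such position, she receives a house that she ranks below all of $Q_{q+1}$.

Number the members of each complete rung from last to first, and call this number the *height*. Call a climber *regular* if she is on a rung $q<R$, has height $z>k$, and is not the lowest member of her community on that rung. By $(\ast)$, she receives the house of height $z-1$ on the next rung when her community trades alone. She receives the house of height $z-t$ in each $N_t$ that contains her. So she is a persistent loser. The number of other agents is at most
$$kh+2k(R-1)+k(2R-1)=k(h+4R-3),\tag{2}$$
which is at most $5k\sqrt m=5\sqrt{nk}$.

**The bound.** We use two auxiliary lemmas, both valid in every EHM.

**Lemma 2.** *Let $s<t$, and let $E$ contain every $i\in N_s$ who does not strictly prefer $x_s(i)$ to $x_t(i)$. From the cycles of $x_s$, delete the arcs $i\to x_s(i)$ with $i\in E$. What remains is a partition of $N_s$ into at most $|E|$ paths, and $\ell_t$ strictly decreases along each.*

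*Proof.* By (1), $\ell_t$ strictly decreases along every arc that remains. So no cycle survives, and each path ends at a different member of $E$. ∎

**Lemma 3.** *Suppose that $1\le p\le|N_j|$ and $j+2p\le k$. Then at least $\frac14\sqrt{p|N_j|}$ agents are spared, as incumbents, by at least one of the mergers $j,\dots,k-1$.*

*Proof.* Let $E$ be the set of these agents, $e=|E|$ and $v=|N_j|$. We may assume $e<v$. By transitivity of preferences, Lemma 2 applies with this $E$ whenever $j\le s<t\le k$.

For $j\le s<k$, intersect the paths of date $s$ with $N_j$, and call the nonempty intersections the *lines* of date $s$. Each line inherits the order of its path. There are at most $e$ lines at each date, and they partition $N_j$.

Two agents share a line at no more than one date. Indeed, if they share a line at date $s$, they have different values of $\ell_t$ at every later date $t$, and so lie on different cycles of $x_t$.

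Call the dates $j,\dots,j+p-1$ *early* and the next $p$ dates *late*. For $i\in N_j$, let $B(i)$ be the set of agents who immediately follow $i$ on some early line, and let $\beta_i=|B(i)|$. Different dates give different successors, so
$$\beta_i\le p,\qquad \sum_{i\in N_j}\beta_i\ge p(v-e).\tag{3}$$

At each late date $t$, number the lines $1,2,\dots$ in nondecreasing order of $\ell_t$, and let $u_t(i)$ be the number of the line containing $i$. Then $u_t$ strictly decreases along every early line. We estimate the following sum of positive integers in two ways:
$$\Sigma=\sum_{t\text{ late}}\ \sum_{i\in N_j}\ \sum_{i'\in B(i)}\bigl(u_t(i)-u_t(i')\bigr).$$
For fixed $t$, the terms from one early line telescope to at most $e$. There are at most $pe$ early lines, so $\Sigma\le p^2e^2$.

Now fix $i$, and let $D_t$ be the number of lines of date $t$ that meet $B(i)$. Then $D_t$ is at least $\beta_i$ minus the number of pairs in $B(i)$ that share a line at date $t$. Each pair does so at most once, whence
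$$\sum_{t\text{ late}}D_t\ \ge\ p\beta_i-\binom{\beta_i}{2}\ \ge\ \frac{p\beta_i}{2}.$$
The terms of $\Sigma$ belonging to $t$ and $i$ include $D_t$ distinct positive integers, so they add up to at least $D_t^2/2$. Applying the Cauchy–Schwarz inequality first over $t$ and then over $i$, and using (3), we get
$$p^2e^2\ \ge\ \Sigma\ \ge\ \frac p8\sum_i\beta_i^2\ \ge\ \frac{p^3(v-e)^2}{8v}.$$
Thus $v\le e\bigl(1+\sqrt{8v/p}\bigr)\le4e\sqrt{v/p}$, where the last step uses $p\le v$. ∎

To finish, take $p=\lfloor(k+1)/4\rfloor$ and $j=k-2p$. For $k\ge3$ we have $p\ge k/6$, $j\ge k/3$ and $j\ge p$. Since community sizes are nonincreasing, $|N_j|\ge n/3$. By Lemma 3, at least $\frac14\sqrt{nk/18}\ge\sqrt{nk}/17$ agents are not persistent losers. ∎

In this example a regular incumbent drops only one place per merger. A small change makes the total losses asymptotically as large as KMO's Proposition 2 allows.

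**Corollary 1.** *For all $k\ge2$ and $m$, some EHM with $k$ communities of size $m$ has a share $1-O(m^{-1/3})$ of persistent losers and satisfies $\overline\Gamma\le-\frac12+O(m^{-1/3})$.*

*Proof.* We may assume that $m$ is large. Use the same example with $R=\lfloor m^{1/3}\rfloor$ and $h=\lfloor m/R\rfloor-1$. By (2), all but $O(nm^{-1/3})$ agents are regular.

By Lemma 1, in a union of $s$ communities the climber in position $y$ on rung $q$ lies on path number $y+(R-q)s$. So in each $N_t$ and each $C_j$, a climber of height $z$ leaves after all climbers of height above $z+Rk$.

Give each regular climber of height $z$ a new list. It starts with the house of height $z-1$ on the next rung. Then come all climbers' houses of height above $z+Rk$, and then the houses of heights $z-2,\dots,z-k$ on the next rung. The old runs of TTC in the markets $N_t$ and $C_j$ remain valid.

Her loss from full integration is now at least $R(kh-z-Rk)$ places. Summed over all climbers, this expression equals $n^2\bigl(\frac12-O(R/h)\bigr)$. Correcting for each agent who is not regular changes the total by at most $2n$. ∎

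The example of Proposition 1 also harms most agents when communities join in any other order.

**Proposition 2.** *Let $k\ge3$ and $m\ge1$. In some EHM with $k$ communities of size $m$, every merger of one community with a nonempty union of others spares at most a fraction $5/\sqrt m$ of each side. No EHM with these sizes has this property for a fraction below $1/\sqrt{2m}$.*

The second claim rests on an inequality showing that KMO's worst case cannot occur twice in a row in a large market.

**Lemma 4.** *In every EHM, $w_tw_{t+1}\ge|N_t|$ for $1\le t\le k-2$.*

*Proof.* By Lemma 2, $N_t$ is covered by at most $w_t$ paths, each of which meets every cycle of $x_{t+1}$ at most once. By the same lemma applied to the next merger, $x_{t+1}$ has at most $w_{t+1}$ cycles. ∎

*Proof of Proposition 2.* For the first claim, assume $m>25$ and take the example of Proposition 1. Let a community join a union of $s$ others. On every rung its $h$ climbers are inserted after the same position $g$.

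Consider a climber of the union in position $y$ on a rung $q<R$. Suppose that $y+s\le sh$, and that either $y+s\le g$ or $y>g$. After the insertion, the position of her old house still exceeds her own position by exactly $s$. The shift in $(\ast)$ is now $s+1$, so she is harmed. These conditions exclude at most $2s$ climbers per rung. Hence at most $s(h+4R-3)\le5s\sqrt m$ members of the union are spared.

For the newcomers, the shift rises from $1$ to $s+1$. Every climber on a rung $q<R$ other than the lowest is harmed, so at most $5\sqrt m$ newcomers are spared.

Conversely, if the property holds for a fraction $\varepsilon$, then $w_1\le\varepsilon m$ and $w_2\le2\varepsilon m$. Lemma 4 gives $2\varepsilon^2m^2\ge m$. ∎

## 6. Single Arrivals

We now let a community of $m$ *founders* admit one agent at a time. Earlier arrivals count as incumbents in later mergers.

**Proposition 3.** *Let $3\le k\le m$. Some EHM with $|C_1|=m$ and $|C_2|=\dots=|C_k|=1$ satisfies*
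$$\frac1{k-1}\sum_{t=1}^{k-1}w_t=O\bigl(\sqrt m\,\log^2m\bigr).$$
*In every EHM with $|C_1|=m$, this average is at least $\frac23\sqrt m$.*

By Lemma 3, $\Omega(\sqrt{mk})$ different agents must be spared at some point. When $k$ is large, the example therefore has to keep changing whom it spares.

*Proof.* Lemma 4 gives $w_t+w_{t+1}\ge2\sqrt m$. Pairing consecutive mergers yields the lower bound, because $2\lfloor(k-1)/2\rfloor\ge\frac23(k-1)$.

For the example we may assume that $m$ is large. Step 1 builds a block that harms almost all its members, provided that jumpers come and go on a schedule. Jumpers cannot really leave the market, and they are too numerous to be spared, so Step 2 arranges for the absent ones to be harmed in smaller blocks. Step 3 makes the arrivals enforce the schedule. Steps 4 and 5 run TTC and count the spared agents.

**Step 1: Binary ladders.** Take $r=2^L$ rungs, with $L\ge1$, and arrange them from left to right. They are the blocks of level $0$. For $j=0,\dots,L-1$, pair off the blocks of level $j$ consecutively. Join each pair by a *$j$-junction* $(J,A,B)$, with $A$ on the left, to form a block of level $j+1$. Close the final block. We call the result a *binary ladder*.

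At a $j$-junction, $J$ contains $2^{i+j}$ jumpers of *class* $i$ for each $i=0,\dots,L-j-1$, with lower classes first. The whole ladder thus has $(L-i)2^{i-1}r$ jumpers of class $i$.

At date $t$, class $i$ is present exactly when binary digit $i$ of $t$ equals $1$, where digit $0$ is the last. The number of jumpers present at a $j$-junction is therefore
$$d_j(t)=2^j\,(t\bmod2^{L-j})<r.$$

**Lemma 5.** *Suppose that at dates $t$ and $t+1$ the present members of each rung form an initial segment, and that the lengths of these segments are at most $Y$ and nonincreasing from left to right. Suppose also that between the two dates each rung loses nobody and gains at most one member. Then all but $b_t$ of the agents present at both dates move to a later house on their lists, where $b_t$ depends only on $t,r,Y$ and*
$$\sum_{t<k}b_t=O\bigl(k(YL+rL^2)\bigr).$$

*Proof.* The width of a block of level $j$ is the length of its leftmost rung plus $d_0+\dots+d_{j-1}$. So the ladder is proper, and all widths are at most $Y+Lr$.

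Say that a $j$-junction *resets* if $2^{L-j}$ divides $t+1$. If it does not reset, neither does any junction of lower level, and $d_j$ rises by $2^j$. In that case a jumper present at both dates has a higher class than all the classes that appear or disappear. Her position therefore rises by exactly $2^j$.

We claim that a block of level $j$ in which no junction resets has two properties.

1. Its width rises by at most $2^j$, and the position of any entry present at both dates rises by at most $2^j-1$.
2. An exit at date $t$ who is still present at $t+1$ is still an exit, and her position among the exits does not fall.

Both hold for rungs. Assume them for the two halves of a $j$-junction $(J,A,B)$ that does not reset. Property 1 for the junction follows by adding $2^j$. Moreover:

> $(\ast\ast)$ A member of the queue who is still present at $t+1$ remains in the queue, and her position rises by at least $2^j$.

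By Lemma 1(b), the exits of the junction are the exits of $B$, in the same positions, followed by the members of the queue beyond position $\operatorname{wd}(B)$. The former satisfy property 2 by induction. The latter satisfy it by $(\ast\ast)$, since $\operatorname{wd}(B)$ rises by at most $2^j$. This proves the claim.

At date $t$, every present agent who is not an exit of the whole ladder is *served* at some $j$-junction $(J,A,B)$. That is, she receives the entry of $B$ whose position equals her position in the queue. Suppose that this junction does not reset, and that she and that house are both present at $t+1$. Her position rises by at least $2^j$, and that of the house by at most $2^j-1$. She thus receives a later entry of $B$, or a house later still on her list.

Let $\rho_t$ be the number of junctions that reset, and $\delta_t$ the number of jumpers who appear or disappear. The ladder has at most $Y+Lr$ exits, and each junction serves at most $Y+Lr$ agents. So we may take $b_t=(Y+Lr)(1+\rho_t)+\delta_t$. There are $2^{L-j-1}$ junctions of level $j$, and digit $i$ changes only when $2^i$ divides $t+1$. Therefore
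$$\sum_{t<k}\rho_t\le\sum_{j<L}2^{L-j-1}\frac{k}{2^{L-j}}=\frac{kL}2,\qquad
\sum_{t<k}\delta_t\le\sum_{i<L}(L-i)2^{i-1}r\,\frac k{2^i}\le\frac{krL^2}2.\tag{4}$$
The lemma follows. ∎

**Step 2: Workshops and teams.** A *workshop* consists of 15 binary ladders, numbered $1,\dots,15$, each with the same number $r$ of rungs. A *team* of *size* $g$ is a set of $15g$ agents in one workshop, its *home*, with $g$ in each ladder. Those in ladder $a$ form *part* $a$ of the team. The jumpers of class $i$ in a workshop form a team of size $g_i=r^2u2^{-u-1}$, where $u=L-i$.

Fix an integer $K$ with $\sum_{u\ge1}\sqrt{u2^{-u-1}}\le\sqrt K/6$. For $g\ge256K$, let $r(g)$ be the largest power of two with $Kr(g)^2\le g$. Then $r(g)\ge16$, and in a workshop with $r=r(g)$,
$$\sum_i\sqrt{g_i}\le\sqrt g/6.\tag{5}$$

We begin with a *main workshop* having $r=r(m)$. Its teams are its classes of jumpers, and we fill its rungs in Step 4.

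Recursively, each team $G$ of size $g\ge256K$ is given a *reserve workshop*. Each of its ladders has $r=r(g)$ rungs, all of length $Y=\lfloor16g/(15r)\rfloor=O(r)$. Divide the rungs of each ladder into consecutive groups of 16.

- The first rung of each group is filled with new agents, called *spacers*.
- The other fifteen are filled, from left to right, with members of parts $15,14,\dots,1$ of $G$. No member is used twice.
- All jumpers are new agents.

Each part of $G$ supplies $15rY/16\le g$ agents, which leaves fewer than $r$ unused. We call the unused members *loose*. If $g<256K$, there is no reserve workshop and all members of $G$ are loose. In both cases $G$ has $O(\sqrt g)$ loose members.

The *children* of $G$ are the teams of its reserve workshop. They are its classes of jumpers and one team of spacers, whose size is $rY/16\le g/15$. By (5), their sizes $g'$ satisfy
$$\sum\sqrt{g'}\le\Bigl(\frac16+\frac1{\sqrt{15}}\Bigr)\sqrt g\le\frac{\sqrt g}2,\qquad\text{and hence}\qquad\sum g'\le\frac g4.\tag{6}$$
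The recursion therefore ends. Summing (5) and (6) over all teams gives $\sum\sqrt g\le\sqrt m/3$ and $15\sum g\le5m/9$. In particular, the number of teams, the number of loose agents, and the sum of $r$ over all workshops are each $O(\sqrt m)$.

The spacers guarantee the following property.

> $(\dagger)$ In the reserve workshop of $G$, the list of a member of part $a$ of $G$ contains only members of children of $G$ and members of parts $1,\dots,a-1$ of $G$.

To see this, note that the entries of a block are jumpers together with its leftmost rung. For a block of at least 16 rungs, including the whole ladder, that rung consists of spacers. Any smaller block whose entries she lists lies in her own group of 16 rungs, to her right.

Finally, we fix a schedule. The main workshop is always *open*. At date $t$:

- a team of spacers is *on duty* exactly when its home is open;
- a team of jumpers of class $i$ is on duty exactly when its home is open and digit $i$ of $t$ is $1$;
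- the reserve workshop of $G$ is open exactly when $G$ is off duty.

**Step 3: Enforcing the schedule.** Write $C_t=\{a_t\}$ for $t\ge2$, and let $a_1$ be a founder who belongs to no team. We need to control only the loose agents directly.

**Lemma 6.** *We can add $O(\sqrt m\log m)$ founders, called controllers, and give each loose agent and each $a_s$ an initial list of controllers' houses, so that the following holds. At every date $t$, TTC can begin by removing exactly the controllers, $a_t$, and the loose agents who are off duty.*

*Proof.* Let $r=r(m)$. No workshop has more than $r$ rungs per ladder, so the schedule depends only on $t\bmod r$. We compute it with an acyclic circuit of NOR gates. Such a gate has value $1$ exactly when none of its incoming wires carries a $1$, and it may have any number of incoming and outgoing wires.

The circuit has inputs $I_0,\dots,I_{r-1}$, where $I_j=0$ exactly when $t\equiv j\pmod r$. After negating the inputs, we obtain the last $\log_2r$ digits of $t$ with $O(r\log r)$ wires. The duty of each team takes $O(1)$ further wires. For each loose agent we add an output gate whose value is $1$ exactly when she is on duty. We use no parallel wires. The total is $O(\sqrt m\log m)$ wires.

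Each of these wires is a controller, and there is one further controller $c$. We regard each loose agent as the only outgoing wire of her output gate.

Order the nodes so that the inputs come first and all wires go forward. Order the outgoing wires of each node so that those with later destinations come first. The lists are as follows.

- Agent $c$ lists $a_k,a_{k-1},\dots,a_1$.
- Agent $a_s$ lists the first outgoing wire of $I_{s\bmod r}$.
- Each outgoing wire of a node, except the last, begins her list with the next outgoing wire of that node. The last begins with all incoming wires of the node, or with $c$ if the node is an input.
- A wire that is a controller then lists the first outgoing wire of her destination, if there is one, and then her own house.

At date $t$, the agents $c$ and $a_t$ form a cycle with all outgoing wires of $I_{t\bmod r}$. Remove this cycle. A wire leaving an input now remains exactly when it carries a $1$.

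Next treat the gates in order. We maintain three facts: wires into treated gates are gone, wires out of untreated gates all remain, and every other wire remains exactly when it carries a $1$.

Consider a remaining wire into the current gate. The beginning of her list consists of $c$ or of wires into earlier gates, and these are gone. She therefore points to the gate's first outgoing wire, if it has one. If some incoming wire remains, then one of them forms a cycle with all the outgoing wires. We remove this cycle, and the other incoming wires then keep their own houses. (At a gate with no outgoing wires, they all keep their own houses.) If no incoming wire remains, we remove nobody.

Thus the outgoing wires remain exactly when the gate has value $1$, and the three facts are preserved. After the last gate, all controllers are gone and exactly the loose agents on duty remain. ∎

**Step 4: The allocation.** For large $m$, the teams, the controllers and $a_1$ number fewer than $m$. Add further founders to reach $m$. Deal these further founders, followed by $a_1,\dots,a_k$, to the rungs of the main workshop in rotation. Go from left to right through each ladder in turn, and place each agent at the end of her rung.

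At date $t$ we regard the agents dealt before $a_t$ as present on these rungs. Since $k\le m$, the rungs satisfy the assumptions of Lemma 5 with $Y=O(r(m))$. In a reserve workshop we regard all members of rungs as present.

We can now complete the preferences. A team member's ranking has two segments. The first is her list from Lemma 6 if she is loose, and her list in her team's reserve workshop otherwise. The second is her list in her team's home. By $(\dagger)$, the segments are disjoint. An agent on a rung of the main workshop has her list there, preceded by her list from Lemma 6 if she is some $a_s$.

At date $t$, begin TTC as in Lemma 6. Then visit the open workshops in order of decreasing depth in the recursion, and visit the ladders of each in the order $1,\dots,15$.

We claim that when a ladder is reached, its remaining members are exactly those regarded as present, and every house that they rank before their lists in this ladder is gone. Lemma 1(c) then allows TTC to remove all of them according to the sweep. We check the claim by induction along the visits, for each kind of member.

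- *Members of rungs of the main workshop.* They have no place in any other ladder. Of those in $N_t$, only $a_t$ has left, and all controllers are gone.
- *Members of $G$, when the ladder is in the reserve workshop of $G$.* Their only other place is in the home of $G$, which has not been visited. So they remain, and their rankings start with their lists in this ladder.
- *Members of an off-duty team whose home is this workshop.* The loose ones left in Lemma 6. The others left in the team's reserve workshop, which is open and was visited earlier.
- *Members of an on-duty team $G$ whose home is this workshop.* The loose ones remain by Lemma 6, and their first segments are gone. The others remain because the reserve workshop of $G$ is not open. For the same reason all children of $G$ are off duty, so they have already left, either in Lemma 6 or in their own reserve workshops. The lower-numbered parts of $G$ left in the earlier ladders of the present workshop. By $(\dagger)$, the first segments are gone.

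This proves the claim. Every agent of $N_t$ who is not removed in Lemma 6 thus receives the house prescribed by Step 1 in one ladder of an open workshop.

**Step 5: Counting.** An incumbent spared by merger $t$ belongs to one of three groups.

First, she may be a controller, a loose agent or $a_t$. There are $O(\sqrt m\log m)$ such agents at each date.

Second, she may trade in the same ladder at dates $t$ and $t+1$. She is then counted by $b_t$ in Lemma 5. Every workshop has $Y=O(r)$, and the values of $r$ sum to $O(\sqrt m)$. Over all dates, this group contributes $O(k\sqrt m\log^2m)$.

Third, her team may go on or off duty. Let $f(G)$ be the number of such changes for a team $G$ of size $g$, and let $F=\sum_Gg\,f(G)$. This group contributes at most $15F$. A team's duty changes only when its home opens or shuts or, for jumpers, when its digit changes. The main workshop never shuts, and the reserve workshop of $G$ opens or shuts $f(G)$ times. Using (6) for the first cause and (4) for the second,
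$$F\le\frac F4+\sum_{\text{workshops}}\frac{krL^2}{2}.$$
Hence $F=O(k\sqrt m\log^2m)$.

Adding the three contributions and dividing by $k-1$ completes the proof of Proposition 3. ∎

## 7. Conclusion

The harm that KMO identified need not be a one-off cost. With large communities of equal size, almost all agents can lose at every enlargement, however many enlargements there are. Even single arrivals can, on average, harm almost all incumbents. Repetition does change the worst case, however. A merger of two markets may spare only two agents, whereas the successive accession of $k\ge3$ equal communities must spare $\Omega(\sqrt{nk})$ agents at some point.

Three questions remain open: i) the best constant in Proposition 1, ii) whether the logarithmic factor in Proposition 3 is needed, and iii) whether the bound of Proposition 3, which we have proved only on average, can hold at every single arrival.
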